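\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{a4wide}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cD}{{\cal D}}
\newcommand{\Lin}{\operatorname{Lin}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\lleq}{\stackrel{\log}{\leq}}
\newcommand{\lgeq}{\stackrel{\log}{\geq}}
\newcommand{\lequ}{\stackrel{\log}{=}}
\newcommand{\Perp}{\perp\!\!\!\perp}

\theoremstyle{plain}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Post}{Postulate}
\newenvironment{Proof}{\par\noindent Proof:}{ $\Box$\par\vspace{0.3cm}}

\title{Identifying causal directions by shortest description\\ via a sum-product theorem for Bayes' rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods for causal discovery assume that $P({\rm cause})$ and $P({\rm effect}|{\rm cause})$ share no algorithmic information. This postulate singles out a direction only if it fails for the reverse factorization. Such a failure is known for additive noise models, while categorical and Gaussian variables are usually regarded as symmetric.

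Here we show that, for exactly described distributions, the asymmetry comes from Bayes' rule itself. In every tame parametric model with stably invertible mechanisms, the information shared by $P(X)$ and $P(Y|X)$ plus that shared by $P(Y)$ and $P(X|Y)$ is at least a constant fraction of the Kolmogorov complexity of either marginal, up to logarithmic terms. The only exception is a pair of jointly Gaussian features with movable means. Probability tables and centred Gaussians are thus no exceptions. If $X$ is binary, we obtain one eighth of the complexity of $P(X)$ without any parametric model. For networks of categorical variables, the postulate determines the entire causal graph.

For two binary variables, the asymmetry persists at finite precision whenever the complexity rate of a marginal lies strictly between zero and one. It can vanish at both endpoints.
\end{abstract}

\section{Independent conditionals in causal discovery}

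Conditional independences determine a causal directed acyclic graph (DAG) at best up to Markov equivalence \cite{Pearl}. For two dependent variables they leave the direction open. Lemeire and Dirkx \cite{LD} and Janzing and Sch\"olkopf \cite{JSch} proposed a further principle, phrased in terms of the Kolmogorov complexity $K$:

\begin{Post}[algorithmic independence of conditionals]${}$\\ \label{IC}
For the true causal DAG, the sum of the complexities of the conditionals $p(x_j|pa_j)$ exceeds the complexity of the joint density by a negligible amount.
\end{Post}

For $X\to Y$, the excess is the algorithmic mutual information
\[
I(p_X:p_{Y|X})=K(p_X)+K(p_{Y|X})-K(p)\,.
\]
The postulate implies that the causal factorization is no longer than the anticausal one \cite{Mooij}. This inequality underlies causal inference by minimum description length \cite{MV}, but it does not exclude a tie. Whether the postulate can tell cause from effect depends on the quantity
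\[
\Delta(p):=I(p_X:p_{Y|X})+I(p_Y:p_{X|Y})\,.
\]
If $\Delta(p)$ is large, at most one direction is acceptable, and an acceptable direction is shorter than the other by about $\Delta(p)$ bits.

Janzing and Steudel \cite{JSt} proved a lower bound for densities that admit an additive noise model \cite{Hoyer}. A differential equation then recovers $p_Y$ from $p_{X|Y}$ and a few numbers, so that almost all of $K(p_Y)$ is shared. Particular mechanisms are treated in \cite{JSch}. To our knowledge, no bound for general mechanisms was available. The statistical analogue of the postulate even suggests that there is none: Dirichlet and Wishart priors make marginal and conditional independent in both directions \cite{GH}. Recent work on that analogue obtains identifiability by assuming faithfulness \cite{Guo} or by assuming that the prior does not factorize in reverse \cite{Dhir}.

Two Gaussian examples show what to expect for individual distributions. First, let $p_0$ be the standard bivariate normal density with correlation $1/2$, and let
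\begin{equation}\label{means}
p(x,y)\propto p_0(x,y)\,e^{sx+ty}\,.
\end{equation}
The two conditionals are described by $t$ and $s$, and the two marginals by $s+t/2$ and $t+s/2$. If $s,t$ are independent random $n$-bit integers, each of these numbers takes $n$ bits and $p$ takes $2n$. Hence $\Delta(p)=O(\log n)$ although the marginals are complex. Second, let
\[
p(x,y)\propto e^{xy-(sx^2+ty^2)/2}\,.
\]
The four numbers are now $t$, $s$, $s-1/t$ and $t-1/s$. Counting real parameters, as in \cite{JSt}, reveals no difference between the examples. To repeat the construction, however, we would need about $N^2$ pairs $(s,t)$ on which each of the four expressions takes only about $N$ values. Sets of reals cannot be nearly closed under both addition and inversion \cite{ENR}. This is an instance of the sum-product phenomenon \cite{ES}.

We prove that the second example is the rule and that (\ref{means}) is essentially the only exception. Up to logarithmic terms,
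\begin{equation}\label{goal}
\Delta(p)\geq c\,\max\{K(p_X),K(p_Y)\}
\end{equation}
holds for every exactly described member of a tame model with stably invertible mechanisms, unless the model contains a copy of (\ref{means}). There is no assumption of genericity or faithfulness and no prior. For additive noise models the bound of \cite{JSt} remains sharper, but (\ref{goal}) needs no such structure.

Results of Elekes--Szab\'o type \cite{ESz,BB} also derive group structure from large finite configurations. In higher dimensions those theorems require the points to be in general position, which cannot be assumed for the set of distributions with short descriptions. We instead develop a nearest neighbour argument that goes back to Solymosi \cite{Soly}.

Section~\ref{Coord} introduces coordinates for joint distributions and fixes the notion of description. Section~\ref{Main} proves (\ref{goal}). Section~\ref{Fin} weakens the assumptions when one variable takes finitely many values, and Section~\ref{DAG} applies this to whole causal graphs. Section~\ref{Prec} considers real parameters at finite precision.

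\section{Algorithmic information and the coordinates of a joint distribution}\label{Coord}

Each variable takes values in a countable set or in an open subset of a Euclidean space. All densities, with respect to counting or Lebesgue measure, are strictly positive and continuous, and their marginal integrals are finite and continuous. Fix reference values $x_0,y_0$ and define the odds ratio
\[
r(x,y):=\frac{p(x,y)\,p(x_0,y_0)}{p(x,y_0)\,p(x_0,y)}
\]
and the four {\it coordinates}
\[
u(x):=\ln\frac{p(x)}{p(x_0)},\quad v(y):=\ln\frac{p(y)}{p(y_0)},\quad
\alpha(x):=\ln\frac{p(x,y_0)}{p(x_0,y_0)},\quad \beta(y):=\ln\frac{p(x_0,y)}{p(x_0,y_0)}\,.
\]
Then $p\propto r\,e^{\alpha+\beta}$. The objects $p_X$, $p_Y$, $p_{Y|X}$, $p_{X|Y}$ are equivalent to $u$, $v$, $(r,\beta)$, $(r,\alpha)$, respectively. Marginalization reads
\begin{equation}\label{shear}
u=\alpha+\Phi_r(\beta)\,,\qquad v=\beta+\Psi_r(\alpha)\,,
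\end{equation}
where $\Phi_r(\beta)(x):=\ln\int r(x,y)e^{\beta(y)}dy-\ln\int e^{\beta(y)}dy$, and $\Psi_r$ is defined symmetrically. Given $r$, each of the pairs $(\alpha,\beta)$, $(u,\beta)$, $(v,\alpha)$ thus determines $p$. The same holds for $(u,v)$ by the classical uniqueness of matrix scaling \cite{Sink}, whose short proof we recall.

\begin{Lem}[marginals and odds ratio]${}$\\ \label{uniq}
Two densities with the same odds ratio and the same marginals coincide.
\end{Lem}

\begin{Proof}
We have $p'=p\,e^{f(x)+g(y)}$. The bounded function $\arctan f(x)+\arctan g(y)$ has the sign of $p'-p$, and its integral against $p'-p$ vanishes.
\end{Proof}

\begin{Def}[effective family]${}$\\
A set $\cD$ of densities is effective if its members are named by a decidable set of strings, such that for each of $r,u,v,\alpha,\beta$ one can decide whether two names yield the same function. The complexity of such a function, of a conditional, or of a density is that of the first name that yields it.
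\end{Def}

Examples are tables with algebraic entries, Gaussians with algebraic parameters, and rational polynomial densities of arbitrary degree on $\{0,1\}\times(0,1)$. In these cases the complexity of a marginal or conditional agrees, up to a constant, with that of its exact list of parameters.

We write $\lequ$, $\lleq$, $\lgeq$ for relations that hold up to $O(\log K(p))$, with constants depending on $\cD$ and the Turing machine. At this accuracy the chain rule holds, and mutual information is non-negative and does not increase under computable maps \cite{LV}. We pass from counting to complexity in the usual way \cite{HRSV}: an element of an enumerable finite set is described by its index in the enumeration.

Since both conditionals contain $r$, we condition on it. Put $K_r(\cdot):=K(\cdot|r)$ and
\[
\Delta_r:=K_r(u)+K_r(v)+K_r(\alpha)+K_r(\beta)-2K_r(p)\,.
\]

\begin{Lem}[conditioning on the odds ratio]${}$\\ \label{bal}
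(a) For $0\leq c\leq1$ we have $\Delta(p)-cK(u)\lgeq\Delta_r-cK_r(u)$, and likewise for $v$.\\
(b) Assume that $r$ and any two coordinates determine a member of $\cD$. Let $M$ be the largest value of $K_r$ on the four coordinates. Then all four values are $\lgeq M-\Delta_r$, and $K_r(p)\lgeq 2M-2\Delta_r$.
\end{Lem}

\begin{Proof}
The chain rule gives $\Delta(p)\lequ\Delta_r+I(u:r)+I(v:r)$ and $K(u)\lequ K_r(u)+I(u:r)$, which proves (a). In (b), the sum of any two of the four values is $\lgeq K_r(p)$. Applying this to the complementary pair shows that it is also $\lleq K_r(p)+\Delta_r$. Comparing two pairs with a common element gives the first claim. A pair containing the largest value then gives the second.
\end{Proof}

All arguments below relativize to any oracle $O$, and every countable family is effective relative to some oracle. Suppose, for instance, that the entries of a table are arbitrary computable reals, described as in \cite{JSt} by programs that approximate them. Then the second Turing jump suffices. Since an oracle can only shorten the descriptions of marginals and conditionals, our bounds on $\Delta(p)$ hold in that setting with the additional error term $2(K(p)-K^O(p))$.

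\section{Algorithmic dependencies induced by Bayes' rule}\label{Main}

We call a set {\it definable} if it is definable in $\R_{\rm an,exp}$, that is, by a first order formula in polynomials, the exponential function, and analytic functions restricted to compact boxes. We use the following facts \cite{vdD,vdDM}. Each member of a definable family of sets splits into a bounded number of {\it cells}, which are connected analytic submanifolds and again form definable families. Dimension is definable in families and obeys the fibre dimension formula. A definable subset of full dimension in a definable manifold has an interior point.

\begin{Def}[tame model]${}$\\
A family $\cM=(p_\theta)_{\theta\in\Theta}$ with $\Theta\subset\R^k$ is tame if there are test points $x_1,\dots,x_D$ and $y_1,\dots,y_D$ with the following properties.\\
(i) A linear combination of at most four of the functions $u_\theta,\alpha_\theta$, $\theta\in\Theta$, vanishes identically if it vanishes at the test points. The same holds for $v_\theta,\beta_\theta$. The odds ratio is determined by its values at pairs of test points.\\
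(ii) The set $\Theta$ is definable, and the values of $r_\theta,u_\theta,v_\theta,\alpha_\theta,\beta_\theta$ at the test points are definable functions of $\theta$.
\end{Def}

The positive tables of a given size form a tame model, and so do the Gaussians and the centred Gaussians of a given dimension. More generally, let $\Theta$ be a compact box, and let all $p_\theta(x,y)$, $p_\theta(x)$, $p_\theta(y)$ be analytic in $\theta$ near $\Theta$. Then (ii) is immediate. The value at $x$ of a linear combination as in (i) is an analytic function of the parameters and coefficients in $\Theta^4\times[-1,1]^4$. The analytic germs on a compact box form a Noetherian ring \cite{Frisch}, so finitely many $x$ already cut out the common zero set. The same applies to $y$ and to $r_\theta-r_{\theta'}$. Every such model is therefore tame.

Within a tame model we identify each coordinate with its vector of test values, and write $z(p):=(u,v,\alpha,\beta)\in\R^{4D}$. Let $Z_r$ be the set of all $z(p)$ with odds ratio $r$. These sets form a definable family, and each point of $Z_r$ stands for exactly one density with that odds ratio.

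The exception is example (\ref{means}), placed on features of the two variables:

\begin{Def}[movable Gaussian mean]${}$\\ \label{mov}
A density $p\in\cM$ has a movable Gaussian mean if there are functions $T,S$ such that $(T(X),S(Y))$ is standard bivariate normal with correlation $\rho\in(0,1)$,
\begin{equation}\label{twoway}
S(Y)-\rho T(X)\Perp X\,,\qquad T(X)-\rho S(Y)\Perp Y\,,
\end{equation}
and $\cM$ contains the normalization of $p(x,y)e^{sT(x)+tS(y)}$ for all sufficiently small $|s|,|t|$.
\end{Def}

By Lemma~\ref{bal}, a small value of $\Delta$ will produce many densities with few coordinate values. We give such sets a name.

\begin{Def}[configuration]${}$\\
Let $N\geq1$ and $\Lambda\geq2$. An $(N,\Lambda)$-configuration is a subset $C$ of some $Z_r$ such that each coordinate takes at most $N$ values on $C$, $|C|\geq N^2/\Lambda$, and any two points with the same $\alpha$ or the same $\beta$ satisfy
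\begin{equation}\label{stab}
\Lambda^{-1}\|u-u'\|\leq\|v-v'\|\leq\Lambda\|u-u'\|\,.
\end{equation}
\end{Def}

Here $\|\cdot\|$ is the Euclidean norm. Ineq.~(\ref{stab}) says that a fixed mechanism turns a change of its input distribution into a comparable change of its output distribution. Together with eq.~(\ref{shear}) and Lemma~\ref{uniq}, it implies that any two coordinates determine a point of $C$.

A {\it chain} is a sequence $\tau_1,\dots,\tau_{2D}\in\R^{4D}$ obtained from non-zero vectors $\delta_0,\dots,\delta_{2D}\in\R^D$ by
\[
\tau_i=(\delta_{i-1},\delta_i,\delta_{i-1},0)\ \hbox{ for odd }i\,,\qquad
\tau_i=(\delta_i,\delta_{i-1},0,\delta_{i-1})\ \hbox{ for even }i\,.
\]
It records a change of $p_X$ that is sent back and forth through the two conditionals.

\begin{Lem}[large configurations contain a frequent chain]${}$\\ \label{chain}
There is $a=a(D)$ such that every $(N,\Lambda)$-configuration $C$ with $N\geq\Lambda^a$ admits a chain with
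\[
|C\cap(C-\tau_i)|\geq N^2/\Lambda^a\qquad\hbox{for all }i\,.
\]
\end{Lem}

\begin{Proof}
The idea is that a difference between close neighbours can almost be guessed from $u$ and also from $\alpha$. Since these coordinates are nearly independent, few differences occur.

Regard $C$ as the edge set of a bipartite graph between the values of $u$ and those of $v$. Successively deleting vertices of degree below $N/(2\Lambda)$ removes fewer than $N^2/\Lambda$ edges, so a subgraph of minimum degree at least $N/(2\Lambda)$ remains. With $\ell:=2D+1$, there are thus at least $(N/2\Lambda)^{\ell+1}$ walks with vertices $w_0,\dots,w_\ell$ and edges $g_1,\dots,g_\ell$ that start at a value of $u$.

Let $(a_i,b_i)$ be the coordinates $(\alpha,\beta)$ of $g_i$ for odd $i$, and $(\beta,\alpha)$ for even $i$. Call $(b_1,\dots,b_\ell)$ the label of the walk. There are at most $N^\ell$ labels. By (\ref{shear}) and (\ref{stab}), two walks with the same label satisfy
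\begin{equation}\label{same}
a'_{i+1}-a_{i+1}=w'_i-w_i\,,\qquad
\Lambda^{-\ell}\|w'_0-w_0\|\leq\|w'_i-w_i\|\leq\Lambda^{\ell}\|w'_0-w_0\|\,.
\end{equation}
Discard the walks that are alone in their label. For $N\geq2(2\Lambda)^{\ell+1}$ at least half remain. For each remaining walk choose as its partner another walk with the same label and nearest starting point. Put $\delta_i:=w'_i-w_i$, where the prime refers to the partner. These vectors are non-zero by (\ref{same}).

We now make $\delta_0,\dots,\delta_{2D}$ constant one after the other, keeping the partners fixed. Let $\Omega$ be a set of at least $\epsilon N^{\ell+1}$ walks on which $\delta_0,\dots,\delta_{i-1}$ are constant. For the walks in $\Omega$ with a given label, consider the closed balls with centre $w_i$ and radius $\|\delta_i\|$. We claim that no point $\xi$ lies in more than $J:=(3\Lambda^{2\ell})^D$ of them.

For $i=0$, the distance between two centres is at least both radii. If both balls contain $\xi$, the unit vectors pointing from $\xi$ to the centres are therefore at distance at least $1$, where we use the zero vector for a centre equal to $\xi$. Comparing volumes allows at most $3^D$ such vectors. For $i\geq1$, the starting points are $\|\delta_0\|$-separated. By (\ref{same}) the centres are $\Lambda^{-\ell}\|\delta_0\|$-separated and the radii are at most $\Lambda^\ell\|\delta_0\|$. Comparing volumes again proves the claim. By (\ref{same}) it also holds for the balls with the same radii and centres $a_{i+1}$.

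Let $A$ and $A'$ be the sets of possible values of $w_i$ and $a_{i+1}$. For each walk in $\Omega$, count the points of $A$ in its first ball and those of $A'$ in its second ball. The total is at most $2JN^{\ell+1}$. Hence both counts are at most $R:=4J/\epsilon$ for at least $\epsilon N^{\ell+1}/2$ walks, which we call good.

For $w\in A$ let $F(w)$ be the set of differences $w'-w$ with $w'\in A$ for which the closed ball of radius $\|w'-w\|$ about $w$ contains at most $R$ points of $A$. Then $|F(w)|\leq R$. Define $F'$ in the same way from $A'$. Every good walk satisfies
\[
\delta_i\in F(w_i)\cap F'(a_{i+1})\,.
\]
Let $f_\delta$ and $f'_\delta$ count the elements of $A$ and $A'$ whose sets contain $\delta$. Both sum over $\delta$ to at most $RN$. The pair $(w_i,a_{i+1})$ determines the edge $g_{i+1}$, and an edge occupies a given position in at most $N^{\ell-1}$ walks. The number $m_\delta$ of good walks with $\delta_i=\delta$ is thus at most $f_\delta f'_\delta N^{\ell-1}$. The Cauchy--Schwarz inequality yields
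\[
\frac{\epsilon}{2}N^{\ell+1}\leq\sum_\delta m_\delta\leq\big(\max_\delta m_\delta\big)^{1/2}N^{(\ell-1)/2}\,RN\,.
\]
So we can make $\delta_i$ constant if we replace $\epsilon$ by $\epsilon^4/(64J^2)$.

After $\ell$ steps, $\Lambda^{-a}N^{\ell+1}$ walks are left for some $a=a(D)$, where constant factors have been absorbed using $\Lambda\geq2$. They all satisfy $g'_i-g_i=\tau_i$, and they contain at least $\Lambda^{-a}N^2$ distinct edges $g_i$.
\end{Proof}

Intersecting a cell with a translate of itself usually lowers its dimension. For a cell $W$ we put
\[
\Sym(W):=\{\tau:\dim(W\cap(W-\tau))=\dim W\}\,,
\]
and we let $\Lin(W)$ be the space of vectors that are tangent to $W$ at every point.

\begin{Lem}[translations that preserve dimension]${}$\\ \label{sym}
If $W$ ranges over a definable family of cells, then $\Sym(W)$ is covered by a bounded number of cosets of $\Lin(W)$.
\end{Lem}

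\begin{Proof}
The sets $\Sym(W)$ form a definable family, so each has a bounded number of cells. Let $\Gamma$ be one of them. The set $\{(z,\tau)\in W\times\Gamma:z+\tau\in W\}$ has a fibre of full dimension over every $\tau$. Over any non-empty open part of $\Gamma$ it therefore contains a product $W'\times\Gamma'$ of non-empty relatively open sets.

A vector tangent to $\Gamma$ at $\tau\in\Gamma'$ is then tangent to $W$ on the relatively open set $W'+\tau$. Its normal component is analytic on the connected manifold $W$, so the vector belongs to $\Lin(W)$. Such $\tau$ are dense in $\Gamma$. Hence all tangent spaces of the connected manifold $\Gamma$ lie in $\Lin(W)$, and $\Gamma$ lies in one coset.
\end{Proof}

The next lemma shows how additive noise arises although we have not assumed it.

\begin{Lem}[tangent chains force Gaussian features]${}$\\ \label{gauss}
If $W\subset Z_r$ is a cell and $\Lin(W)$ contains a chain, then every density $p$ in $W$ has a movable Gaussian mean.
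\end{Lem}

\begin{Proof}
The constant vector fields in $\Lin(W)$ are tangent to $W$. For small $h\in\Lin(W)$, the point $z(p)+h$ therefore lies in $W$ and stands for a density $p_h$. By property (i), applied to convex combinations, its four coordinate functions are affine in $h$. Write $u_h=u+T_h$ and $v_h=v+S_h$, and extend linearly to $\Lin(W)$. Again by (i), $T_h$ depends only on the first component of $h$, and $S_h$ only on the second. These functions have exponential moments under $p$, since $p_{th}$ is normalizable for small $|t|$.

Let $h=(\delta,\delta',\delta,0)\in\Lin(W)$. Then $p_{th}$ has the conditional $p_{Y|X}$, so $p_{th}\propto p\,e^{tT_h}$. Integrating over $x$ and comparing with $v_{th}=v+tS_h$ shows that
\[
\E\big[e^{t(T_h(X)-S_h(Y))}\,\big|\,Y=y\big]
\]
is finite and does not depend on $y$ for small $|t|$. Thus $T_h(X)-S_h(Y)\Perp Y$. Symmetrically, $h'=(\delta'',\delta',0,\delta')\in\Lin(W)$ implies $S_{h'}(Y)-T_{h'}(X)\Perp X$.

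Put $E_0:=\R^D$. Let $E_{j+1}$ be the set of all $\delta$ for which there are $\delta'\in\R^D$ and $\delta''\in E_j$ such that $h$ and $h'$ as above lie in $\Lin(W)$. These subspaces decrease and stay constant after the first equality, so $E_D=E_{D+1}$. The chain shows $\delta_0\in E_D$.

Let ${\cal E}$ be the finite-dimensional space of centred variables $T_h(X)-\E T_h(X)$ for which the first component of $h$ lies in $E_D$. Write $\Pi:=\E[\,\cdot\,|Y]$ on functions of $X$ and $\Pi^*:=\E[\,\cdot\,|X]$ for its adjoint. Since $S_h=S_{h'}$, we have shown for all $T\in{\cal E}$ that
\[
T-\Pi T\Perp Y\,,\qquad \Pi T-\Pi^*\Pi T\Perp X\,,\qquad \Pi^*\Pi T\in{\cal E}\,.
\]
The function $S_{\tau_1}$ is not constant, because it vanishes at $y_0$ and $\delta_1\neq0$. Hence $\Pi$ does not vanish on ${\cal E}$. The positive semidefinite operator $\Pi^*\Pi$ thus has an eigenfunction $T\in{\cal E}$ of unit variance with eigenvalue $\rho^2$, where $0<\rho\leq1$. With $S:=\Pi T/\rho$ we obtain (\ref{twoway}). If $\rho=1$, then $T(X)=S(Y)$ almost surely, which is impossible for non-constant functions and positive $p$.

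The variables $T$ and $E:=S-\rho T$ are independent, and so are the linear forms
\[
S=\rho T+E\,,\qquad T-\rho S=(1-\rho^2)T-\rho E\,.
\]
By the Darmois--Skitovich theorem \cite{KLR}, independent variables that occur with non-zero coefficients in two independent linear forms are Gaussian. Finally, if $h,h'$ are the vectors belonging to $T$, then $p_{sh+th'}\propto p\,e^{sT+t\rho S}$ lies in $\cM$ for small $|s|,|t|$.
\end{Proof}

We can now combine the three lemmas.

\begin{Thm}[sum-product theorem for Bayes' rule]${}$\\ \label{count}
For every tame model there is $b\geq1$ such that
\[
N\leq\Lambda^b
\]
for every $(N,\Lambda)$-configuration in which no density has a movable Gaussian mean. Conversely, if some density of the model has one, then no such bound holds for all configurations.
\end{Thm}

\begin{Proof}
We prove the following by induction on $d$. For each definable family of sets of dimension at most $d$, there is an exponent $b$ that works for all configurations without movable Gaussian means that satisfy $C\subset W\subset Z_r$ for some $W$ in the family. The theorem is the case $W=Z_r$. For $d=0$, $|W|$ is bounded and hence $N^2=O(\Lambda)$.

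Let $d>0$. At the cost of a constant factor in $\Lambda$, we may assume that $W$ is a cell. By the induction hypothesis we may assume that it has dimension $d$. Consider the cosets of $\Lin(W)$ that meet $C$, and join two distinct ones if their difference meets the symmetric set $\Sym(W)$. By Lemma~\ref{sym} this graph has bounded degree, so it can be coloured with a bounded number of colours. Keep the colour that covers the most points of $C$. At the cost of another constant factor we have achieved
\[
(C-C)\cap\Sym(W)\subset\Lin(W)\,.
\]
If $N<\Lambda^a$ we are done. Otherwise Lemma~\ref{chain} provides a chain in $C-C$. By Lemma~\ref{gauss}, one of its vectors $\tau_i$ lies outside $\Lin(W)$, and thus outside $\Sym(W)$. Then $C\cap(C-\tau_i)$ is an $(N,\Lambda^a)$-configuration in $W\cap(W-\tau_i)$. The sets $W\cap(W-\tau)$ with $\tau\notin\Sym(W)$ form a definable family of dimension below $d$, so the induction hypothesis completes the step.

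For the converse, consider the densities of Definition~\ref{mov}. Their coordinates $\alpha,\beta,u,v$ are non-constant affine functions of $s$, $t$, $s+\rho t$, $t+\rho s$, respectively. In particular (\ref{stab}) holds with a constant. Let
\[
A_j:=\Big\{\sum_{i=0}^j k_i\rho^i:\ k_i\in\mathbb{Z},\ 0\leq k_i<2^jL\Big\}\,,
\]
so that $A_j+\rho A_j\subset A_{j+1}$. Let $s,t$ run over a small multiple of $A_j$, and take $N=|A_{j+1}|$. For transcendental $\rho$ we have $|A_j|=(2^jL)^{j+1}$. For $\rho$ algebraic of degree $e\leq j$, both $|A_j|$ and $|A_{j+1}|$ have order $L^e$. Choosing first $j$ and then $L$ large makes $\log\Lambda/\log N$ arbitrarily small.
\end{Proof}

\begin{Def}[condition number]${}$\\
A condition number for an effective family $\cD\subset\cM$ is a computable function $\kappa:\cD\to\{2,3,\dots\}$ such that any two members with a common conditional satisfy (\ref{stab}) with $\Lambda=\max\{\kappa(p),\kappa(p')\}$.
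\end{Def}

Some assumption of this kind is needed, since $\Delta$ can vanish when $X$ and $Y$ are independent. For an analytic model on a box, a constant $\kappa$ suffices if the maps from $\theta$ to the test values of $(r,\beta,u)$, $(r,\beta,v)$, $(r,\alpha,u)$ and $(r,\alpha,v)$ are injective immersions, because they are then bi-Lipschitz.

\begin{Thm}[algorithmic dependence in at least one direction]${}$\\ \label{main}
For every tame model $\cM$ there is $c>0$ with the following property. Let $\cD\subset\cM$ be an effective family with condition number $\kappa$, none of whose members has a movable Gaussian mean. Then every $p\in\cD$ satisfies
\[
I(p_X:p_{Y|X})+I(p_Y:p_{X|Y})\ \lgeq\ c\,\max\{K(p_X),K(p_Y)\}-O(\log\kappa(p))\,.
\]
\end{Thm}

\begin{Proof}
The assumption of Lemma~\ref{bal}(b) holds by (\ref{shear}), (\ref{stab}) and Lemma~\ref{uniq}. With $M$ as in that lemma, put $N:=2^{M+1}$. Let $C$ consist of all $q\in\cD$ with odds ratio $r$ and $\kappa(q)\leq\kappa(p)$ whose four coordinates satisfy $K_r\leq M$. Each coordinate takes at most $N$ values on $C$. The set contains $p$ and can be enumerated from $r$, $M$ and $\kappa(p)$. Therefore
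\[
\log|C|+O(\log\kappa(p))\lgeq K_r(p)\lgeq2M-2\Delta_r\,.
\]
Thus $C$ is an $(N,\Lambda)$-configuration with $\log\Lambda\lleq2\Delta_r+O(\log\kappa(p))$. Theorem~\ref{count} gives $M\leq b\log\Lambda$, and Lemma~\ref{bal}(a) yields the claim with $c=1/(2b)$.
\end{Proof}

The exception cannot occur if the ratio of any two densities in the model is bounded, since a Gaussian feature is unbounded. It is also absent from the two standard examples of non-identifiability.

\begin{Cor}[probability tables and centred Gaussians]${}$\\ \label{std}
Let $m\geq2$, $d\geq1$ and $0<\mu\leq1/2$. The bound of Theorem~\ref{main} holds, with $c$ depending only on $m$ or $d$ and with error term $O(\log(1/\mu))$, for\\
(a) all $m\times m$ tables with algebraic entries whose entries and singular values are at least $\mu$;\\
(b) all centred Gaussians on $\R^d\times\R^d$ with algebraic covariance matrix $\Sigma$ for which the singular values of $\Sigma$, $\Sigma^{-1}$ and $\Sigma_{XY}$ are at least $\mu$.
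\end{Cor}

\begin{Proof}
In (a), a common conditional maps $p_X-p'_X$ linearly to $p_Y-p'_Y$, or conversely, with singular values in $[\mu,1/\mu]$. The passage from marginals to $u$ and $v$ is bi-Lipschitz with constant $O(1/\mu)$. Hence $\kappa=\mu^{-O(1)}$ is admissible. A variable with finitely many values has no Gaussian feature.

In (b), a common conditional $Y=BX+E$ gives $\Sigma_Y-\Sigma'_Y=B(\Sigma_X-\Sigma'_X)B^T$, and likewise in the other direction. The coordinates $u,v$ are injective linear functions of $\Sigma_X^{-1},\Sigma_Y^{-1}$, so again $\kappa=\mu^{-O(1)}$. A function $T$ as in Definition~\ref{mov} would be a non-zero quadratic form plus a constant. Then $\E e^{sT(X)}=\infty$ for some real $s$, and $T(X)$ is not Gaussian.
\end{Proof}

\section{Stronger statements when one variable takes finitely many values}\label{Fin}

The constant in Theorem~\ref{main} is very small, and both conditionals have to be invertible. We now drop the invertibility of $p_{X|Y}$. For binary $X$ we also drop the model and the condition number, and we obtain an explicit constant.

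Following the method of Elekes \cite{El}, we use the Szemer\'edi--Trotter theorem \cite{ST}: there are $O((PL)^{2/3}+P+L)$ incidences between $P$ points and $L$ lines in $\R^2$.

\begin{Lem}[counting $2\times2$ tables]${}$\\ \label{two}
Fix $R>1$. Let $H$ be a set of probability tables
\[
Q_{s,t}\propto\begin{pmatrix}1&t\\ s&Rst\end{pmatrix},
\]
where $s,t$ belong to a set of $k$ positive numbers and both marginals belong to a set $U$ of $n$ distributions. Then $|H|=O(n^{7/8}k)$, with an absolute constant.
\end{Lem}

\begin{Proof}
Identify a marginal with the probability of the value $1$. The conditional of the column given the row depends only on $t$, and the reverse conditional only on $s$. Their composition acts on row marginals as an affine map $\ell_{s,t}$ with slope
\[
\lambda=\frac{(R-1)^2st}{(1+s)(1+Rs)(1+t)(1+Rt)}\in(0,1)\,.
\]
Its fixed point is the row marginal of $Q_{s,t}$, which has odds $o=s(1+Rt)/(1+t)$. Eliminating $s$ gives
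\[
\lambda\,\big(1+Rt+o(1+t)\big)\big(1+Rt+Ro(1+t)\big)=(R-1)^2\,o\,t\,.
\]
This equation is quadratic in $t$, so each affine map comes from at most two pairs $(s,t)$.

At least $|H|^2/n$ pairs $(Q_{s_1,t_1},Q_{s_2,t_2})\in H^2$ have equal column marginals. Their row marginals satisfy $\xi_2=\ell_{s_2,t_1}(\xi_1)$, and $(s_2,t_1,\xi_1)$ determines the pair. Counting incidences between $U\times U$ and the graphs of the affine maps, we get
\[
|H|^2=O\big(n^{7/3}k^{4/3}+n^3+nk^2\big)\,.
\]
For $k\geq n^{7/8}$ this is $O(n^{7/4}k^2)$. For smaller $k$ the bound $|H|\leq k^2$ suffices.
\end{Proof}

\begin{Thm}[algorithmic dependence for finite-valued $X$]${}$\\ \label{fin}
(a) Let $X$ be binary and let $\cD$ be any effective family. Every $p\in\cD$ under which $X$ and $Y$ are dependent satisfies
\[
\Delta(p)\lgeq\tfrac18K(p_X)\,.
\]
(b) For each $m\geq2$ there is $c_m>0$ such that every $m\times m'$ table with algebraic entries, whose entries and $m$-th singular value are at least $\mu>0$, satisfies
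\[
\Delta(p)\lgeq c_mK(p_X)-O(\log(1/\mu))\,.
\]
\end{Thm}

\begin{Proof}
The idea is to glue two densities along $Y$, which produces a square table. Let $C$ be the set of members with the odds ratio $r$ of $p$ for which $K_r$ of each coordinate is at most its value for $p$. In (b) we round $\mu$ down to a power of two and impose the bounds involving $\mu$ on all members of $C$. Let $U,V,A,B$ be the sets of values of $u,v,\alpha,\beta$ on $C$, and put $n:=|U|$.

At least $|C|^2/|V|$ pairs $(q,q')\in C^2$ have the same coordinate $v$. To such a pair we assign the function
\[
w:=v-\Psi_r(\alpha)-\Psi_r(\alpha')=\beta-\Psi_r(\alpha')
\]
and the table
\begin{equation}\label{glue}
Q(x,x'):=\int q(x|y)\,q'(x'|y)\,q(y)\,dy\ \propto\ e^{\alpha(x)+\alpha'(x')}\int r(x,y)\,r(x',y)\,e^{w(y)}dy\,.
\end{equation}
Let $H_w$ be the set of tables that occur with a given $w$. Let $A_w$ be the set of corresponding $\alpha'$, which by symmetry is also the set of corresponding $\alpha$. The tables in $H_w$ have a common odds ratio. Their marginals are $q_X$ and $q'_X$, and their other two coordinates are fixed translates of $\alpha$ and $\alpha'$. Given $w$, the table determines $\alpha$ and $\alpha'$, hence $v$, and hence the pair. Moreover, $(\beta,\alpha')$ determines $(w,\alpha')$. Therefore
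\begin{equation}\label{sums}
|C|^2/|V|\leq\sum_w|H_w|\,,\qquad\sum_w|A_w|\leq|A||B|\,.
\end{equation}

In (a), take $x_0=0$ and put $M_j:=\int r(1,y)^je^{w(y)}dy$. These numbers are finite for $j\leq2$ by (\ref{glue}). Since $r(1,\cdot)$ is not constant, $R:=M_0M_2/M_1^2>1$. Lemma~\ref{two} applies with $s=e^{\alpha(1)}M_1/M_0$ and $t=e^{\alpha'(1)}M_1/M_0$, and gives $|H_w|=O(n^{7/8}|A_w|)$. By (\ref{sums}),
\[
|C|^2=O\big(|U|^{7/8}|V||A||B|\big)\,.
\]
The set $C$ can be enumerated from $r$ and four integers of size $O(K(p))$, so $K_r(p)\lleq\log|C|$. Thus $\Delta_r\lgeq K_r(u)/8$, and Lemma~\ref{bal}(a) finishes the proof of (a).

In (b), we have $q'(x,y)=f(x)g(y)q(x,y)$ with $f(x_0)=1$, which implies $g\geq\mu$ and $f\geq\mu^2$. As matrices, $Q=q\,{\rm diag}(g/q_Y)\,q^T\,{\rm diag}(f)$. Its entries and singular values are thus at least $\mu^5$. By the proof of Corollary~\ref{std}, $H_w$ satisfies (\ref{stab}) with some $\Lambda_0=\mu^{-O(1)}$. Let $b$ be the exponent of Theorem~\ref{count} for $m\times m$ tables, and put $c:=1/(8b)$ and $k:=|A_w|$. By Lemma~\ref{uniq},
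\[
|H_w|\leq\min\{k^2,n^2\}\leq nk\,.
\]
Suppose that $|H_w|>n^{1-c}k$. Then $n^{1-c}<k<n^{1+c}$, and $H_w$ is an $(n^{1+c},\Lambda_0n^{4c})$-configuration. Theorem~\ref{count} gives $n\leq\Lambda_0^{2b}$. In either case $|H_w|\leq\Lambda_0^{2b}n^{1-c}k$, and we conclude as in (a) with $c_m:=c$.
\end{Proof}

Since $\Delta$ is symmetric, it does not matter whether the finite-valued variable is the cause or the effect.

\section{Applying the results to causal graphs}\label{DAG}

Let $p$ be a positive distribution with algebraic probabilities on $n$ variables with $m$ values each. Implicit constants may depend on $n$ and $m$. If $p$ factorizes according to a DAG $G$, the violation of Postulate~\ref{IC} is measured by
\[
e(G):=\sum_jK(p_{X_j|PA_j})-K(p)\,.
\]
Call an arrow $X_i\to X_j$ {\it invertible} if the $m\times m$ matrix of $p(x_j|pa_j)$, indexed by $x_i$ and $x_j$, is invertible for some values of the other parents. For $m=2$ this only says that the arrow is not superfluous. Let $\mu$ be a lower bound on all joint probabilities and on the singular values of one such matrix for each arrow.

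\begin{Thm}[the postulate determines the graph]${}$\\ \label{graph}
Let $p$ factorize according to $G$, with all arrows invertible. Assume that each distribution $p(\,\cdot\,|pa_j)$, for each node and each value of its parents, has complexity at least $k$. If $p$ also factorizes according to a DAG $G'$ that does not contain all arrows of $G$, then
\[
e(G)+e(G')\lgeq c_mk-O(\log(1/\mu))\,.
\]
For binary variables, $e(G)+e(G')\lgeq k/8$.
\end{Thm}

\begin{Proof}
Fix a topological order of $G'$. If it were topological for $G$, the conditional of a node given its predecessors would depend on all its parents in $G$ and only on its parents in $G'$. This would force $G\subset G'$. Hence some node has a child in $G$ that precedes it. Let $Z$ be the last such node.

The set $B$ of nodes up to and including $Z$ is closed under taking parents in both graphs. Split $B\setminus\{Z\}$ into the descendants $F$ of $Z$ in $G$ and the rest $W$. The first node of $F$ in a topological order of $G$ is a child of $Z$, and its other parents lie in $W$. Choose a value $w$ for which the matrix of this arrow has singular values at least $\mu$. The table $q:=p_{Z,F|W=w}$ then has entries and $m$-th singular value at least $\mu^{O(1)}$, because summing out the other nodes of $F$ gives this matrix with rows scaled by $p(z|w)$.

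The marginal $q_Z$ can be computed from the conditional of $Z$ in $G$, and $q_{F|Z}$ from the other conditionals in $G$. Hence $I(q_Z:q_{F|Z})\lleq e(G)$. Since $Z$ comes last in $B$, we can compute $q_{Z|F}$ from the conditional of $Z$ in $G'$, and $q_F$ from the other conditionals in $G'$. Hence $I(q_F:q_{Z|F})\lleq e(G')$. Theorem~\ref{fin} and $K(q_Z)\lgeq k$ complete the proof.
\end{Proof}

Suppose that the true graph satisfies Postulate~\ref{IC} and that $k$ dominates the logarithmic terms. Then it is the unique minimal DAG that satisfies the postulate. In particular, every other member of its Markov equivalence class is rejected.

\section{Replacing exact descriptions with finite precision}\label{Prec}

Janzing and Steudel observed that the denominators of rational probabilities already create algorithmic dependencies, and that real probabilities call for a precision dependent complexity \cite{JSt}. One may therefore wonder whether our asymmetry is confined to exact arithmetic. For two binary variables we show that it is not.

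For a real vector $\xi$, let $[\xi]_n$ be its rounding to multiples of $2^{-n}$, and put $K_n(\xi):=K([\xi]_n)$. This is the precision reached by a sample of size about $4^n$. Define $\Delta_n(p)$ like $\Delta(p)$, with $K_n$ in place of $K$.

We use the following result of Raz and Zahl \cite[Theorem 1.12]{RZ}. For each $s\in(0,1)$ there is $c>0$ with this property. Let $f,g$ be smooth on $[0,1]$ with $f',g',f''$ nowhere zero, and let
\begin{equation}\label{web}
(\phi_1,\phi_2,\phi_3,\phi_4)(\xi):=\big(\xi_1,\ \xi_2,\ \xi_1+\xi_2,\ f(\xi_1)+g(\xi_2)\big)\,.
\end{equation}
For sufficiently small $\delta$, let $E\subset[0,1]^2$ be a union of $\delta$-squares of total area at least $\delta^{2-2s+c}$. Assume that $E$ has area at most $t^{2s}\delta^{2-2s-c}$ in each ball of diameter $t\geq\delta$. Then some $\phi_i(E)$ has measure at least $\delta^{1-s-c}$.

\begin{Thm}[algorithmic dependence at finite precision]${}$\\ \label{prec}
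For each $s\in(0,1)$ there is $\eta>0$ with the following property. If $p$ is any positive real $2\times2$ table of dependent variables and $K_n(p_X)/n\to s$, then $\Delta_n(p)\geq\eta n$ for all sufficiently large $n$. This is false for $s=0$ and $s=1$.
\end{Thm}

\begin{Proof}
Now $r\neq1$ and the coordinates are numbers, and eq.~(\ref{shear}) reads
\[
u=\alpha+\varphi(\beta)\,,\qquad v=\beta+\varphi(\alpha)\,,\qquad\varphi(t):=\ln\frac{1+re^t}{1+e^t}\,.
\]
We have $0<|\varphi'|<1$, and $\varphi''$ vanishes only at $-\frac12\ln r$. So $r$ and any two coordinates form a computable smooth chart near $p$. Changing charts at a given precision costs $O(\log n)$ bits, and Lemma~\ref{bal} holds at precision $n$.

Put $\eta:=\min\{s/2,c/5\}$ and suppose that $\Delta_n<\eta n$ for infinitely many $n$. We consider these $n$. In the following three displays we omit terms $o(n)$, which are uniform in $j\leq n$. Let $I_1,I_2$ be the two mutual informations in $\Delta_n$. Since mutual information does not increase under rounding,
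\begin{equation}\label{lowu}
K([u]_j\,|\,[r,\beta]_n)\geq sj-I_1\,.
\end{equation}
Given $r$ and $\beta$, the numbers $u$ and $v$ determine each other, so $K_j(v)\geq sj-I_1$. Given $r$ and $\alpha$, the same holds for $v$ and $\beta$. Therefore
\[
K([\beta]_j\,|\,[r]_n)\geq K([v]_j\,|\,[r,\alpha]_n)\geq K_j(v)-I_2\geq sj-\eta n\,.
\]
Adding (\ref{lowu}) gives
\begin{equation}\label{lowz}
K([\alpha,\beta]_j\,|\,[r]_n)\geq2sj-2\eta n\,.
\end{equation}
On the other hand, Lemma~\ref{bal} bounds the complexity of each coordinate at precision $n$, given $[r]_n$, by $(s+\eta)n+o(n)$. Using the chart $(r,u,\beta)$, that of $(\alpha,\beta)$ is at most $(2s+\eta)n+o(n)$.

If $\alpha=-\frac12\ln r$, then $u$ is a function of $(r,\beta)$, contrary to (\ref{lowu}) with $j=n$. Thus $\varphi''(\alpha)\neq0$. Choose rational $a_1,a_2$ and a small rational $\lambda>0$ such that $(\alpha,\varphi(\beta))=(a_1,a_2)+\lambda\xi$ with $\xi$ inside the unit square. Put $f(t):=\varphi(a_1+\lambda t)$ and $g(t):=\varphi^{-1}(a_2+\lambda t)$. These functions satisfy the assumptions above. The four functions (\ref{web}) are smooth reparametrizations of $\alpha,\beta,u,v$.

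Let $\delta:=2^{-n}$. Let $E$ be the union of those dyadic $\delta$-squares whose lower left corner $\zeta$ has two properties. First,
\[
K(\zeta\,|\,[\zeta]_j,[r]_n)\leq2s(n-j)+4\eta n\qquad\hbox{for all }j\leq n\,.
\]
Second, each $\phi_i(\zeta)$, as computed up to $O(\delta)$ from $\zeta$ and $[r]_n$ by a fixed algorithm, has complexity at most $(s+2\eta)n$ given $[r]_n$.

By (\ref{lowz}), the upper bounds following it, and the chain rule, the square containing $\xi$ belongs to $E$ for large $n$. The squares can be enumerated from $[r]_n$ and $O(\log n)$ further bits. Hence (\ref{lowz}) with $j=n$ shows that $E$ has area at least $\delta^{2-2s+3\eta}$. By the first property, its area in a ball of diameter $t\geq\delta$ is $O(t^{2s}\delta^{2-2s-4\eta})$. By the second, every $\phi_i(E)$ has measure $O(\delta^{1-s-2\eta})$. This contradicts the theorem of Raz and Zahl.

For $s=0$, any rational table is a counterexample. For $s=1$, Lebesgue almost every table has $K_n(p)=3n+o(n)$, while each marginal needs at most $n+o(n)$ bits and each conditional at most $2n+o(n)$. Then $K_n(p_X)/n\to1$ and $\Delta_n=o(n)$.
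\end{Proof}

The case $s=1$ reconciles our results with the symmetry of Dirichlet priors \cite{GH}. A prior with a density almost surely produces tables of maximal complexity rate. A marginal of any intermediate rate already forces a dependence in one of the two directions.

\section{Conclusions}

We have asked whether the algorithmic independence of conditionals can distinguish cause from effect without help from a special noise model. For exactly described, sufficiently complex distributions in tame models with stably invertible mechanisms it can, apart from Gaussian features with movable means. If the causal factorization consists of independent parts, the anticausal one is longer by a constant fraction of the complexity of the marginals. For categorical networks with invertible arrows, the same principle selects a single minimal graph.

These results concern what the postulate determines. They do not provide a practical test, since Kolmogorov complexity is uncomputable and the asymmetry can disappear for typical real parameters at finite precision. We do not know the best constant in Theorem~\ref{fin}, nor how Theorem~\ref{prec} extends to larger models.

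\end{document}
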